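# Stochastic Root Finding without Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner looks for a root of an unknown monotone Lipschitz map $F:\mathbb R^d\to\mathbb R^d$. In each of $T$ rounds it plays a point $x_t$, observes $F(x_t)$ in Gaussian noise, and pays $\|F(x_t)\|^p$. For $p=2$, classical stochastic approximation has logarithmic regret near a nondegenerate root, while the known bounds over all monotone maps are powers of $T$. We determine how the minimax regret grows. For every $p<2$ it is $T^{1-p/2}$ up to a factor polynomial in $d$ and $\log T$. At $p=2$ no such polynomial exists. The regret is then $(\log T)^{d+o(1)}$ in every fixed dimension, and $\exp(\Theta(\sqrt{\log T\log d}))$ when $\log^2T\le d\le T$. The lower bounds hold already for gradients of smooth convex functions.

## 1 Introduction

This paper studies the root finding problem of Robbins and Monro [14] when every query has a cost. The unknown map $F$ is monotone. It may be the gradient of a convex loss, the excess supply of a market as a function of prices, or the gradient field of a monotone game. In such applications a query is an action that is actually taken. We therefore measure performance by the regret $\sum_{t\le T}\|F(x_t)\|^p$.

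Lai and Robbins [12] showed that on the line, with unit noise and a positive slope at the root, one can achieve $\sum_{t\le T}F(x_t)^2\sim\log T$. The slope does not appear in this formula. Moreover, in any dimension and without any bound on the conditioning, one can *output* a point with residual $\tilde O(\sqrt{d/T})$ [3, 5]. Both facts suggest that the points *played* could be nearly as good, uniformly over monotone maps. This would mean regret $\mathrm{poly}(d,\log T)\,T^{1-p/2}$, and in particular $\mathrm{poly}(d,\log T)$ for $p=2$. The standard guarantee for $p=2$ is only $O(\sqrt T)$.

We prove that the suggested bound holds for every $p<2$ and fails for $p=2$.

| Regime | Minimax regret | Results |
|---|---|---|
| $p<2$ | $T^{1-p/2}$, up to a factor $(d\log T)^{O(1/(2-p))}$ | 4.3, 5.3 |
| $p=2$, $d$ fixed | $(\log T)^{d+o(1)}$ | 4.1, 5.1 |
| $p=2$, $\log^2T\le d\le T$ | $\exp(\Theta(\sqrt{\log T\log d}))$ | 4.3, 5.2 |

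For $p=1$ the upper bound is $O(d^2\sqrt T\log^6T)$. As $p\to2$, the exponent of $d$ must grow like $1/(2-p)$. We know of no earlier uniform bound for $p=2$ and $d\ge2$ that is subpolynomial in $T$, and of no earlier superpolylogarithmic lower bound.

The obstacle comes from maps whose components have very different sizes. Measuring a small component takes many rounds, and these rounds are affordable only where the large components nearly vanish. Each move in a flat direction thus requires a new search in the steep directions, and the numbers of searches multiply across scales.

**Related work.** Wei [17] developed a multivariate version of the adaptive procedure of [12]. That theory is asymptotic, for a fixed map with a nonsingular Jacobian. Uniform $O(\sqrt T)$ bounds for $p=2$ are given by stochastic gradient descent for gradients [7], and by optimistic methods for monotone games [10]. The guarantees for an output point in [3, 5] rest on the recursive regularization of Allen-Zhu [2], which we also use.

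For monotone games with noisy feedback, the last-iterate rate for the gap function has been improved from $\tilde O(t^{-1/7})$ [1] to $O(t^{-1/4})$ [11]. Those results are dimension-free and allow constraints. In the unconstrained case, Corollary 4.4 reaches the optimal exponent $1/2$ for the expected residual, at the price of a factor polynomial in $d$.

Our first algorithm trims intervals with sequential tests whose length adapts to an unknown signal. In dimension one, this technique is used by Combes and Proutière [4] for unimodal bandits, and in [6, 19] for root finding. Bisection by recursion on slices appears in [8] for deterministic convex minimization. Our second algorithm obtains cuts from inexact proximal steps, as Solodov and Svaiter do [15], and combines them in the manner of the certificates of [13]. The lower bounds use the log-determinant form of the information gain [16] and chains of hidden directions [18]. What is new is the nesting of these devices across scales, and the resulting control of the cost of all queries.

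## 2 Problem Formulation and Notation

Let $\mathcal M_d$ be the set of maps $F:\mathbb R^d\to\mathbb R^d$ that have a root $x^\star$ with $\|x^\star\|\le1$ and satisfy
$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad\|F(x)-F(y)\|\le\|x-y\|\qquad\text{for all }x,y.$$
Let $\mathcal C_d\subset\mathcal M_d$ consist of those maps that are gradients of convex functions.

In round $t$ the learner plays $x_t\in\mathbb R^d$ and observes $Y_t=F(x_t)+\xi_t$, where the $\xi_t$ are independent $N(0,I_d)$ vectors. The point $x_t$ is measurable with respect to $\mathcal F_{t-1}$, the $\sigma$-algebra generated by a random seed and $Y_1,\dots,Y_{t-1}$. For $p\in(0,2]$, the regret of an algorithm $\pi$ and the minimax regret are
$$R^\pi_p(F,T)=\mathbb E\sum_{t=1}^T\|F(x_t)\|^p,\qquad R^\star_p(d,T)=\inf_\pi\sup_{F\in\mathcal M_d}R^\pi_p(F,T).$$
Always playing the origin gives regret at most $T$.

**Notation.** Unmarked norms are Euclidean. We assume $T\ge16$ and set $\operatorname{sign}(0)=1$. The letters $C,c$ denote positive absolute constants that may change from line to line. Other auxiliary symbols are local to the algorithm or proof in which they are defined.

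## 3 Root Finding Algorithms

Both algorithms below are recursive, and both are interrupted after round $T$. We count rounds only and make no claim about running time.

### 3.1 NT: Nested Trimming

NT shrinks a box one side at a time. To decide which end of a side to remove, it solves a problem of the same type on a slice of the box. Set
$$\gamma=84^{-d}/8,\qquad n=1+\lceil\log_{4/3}(12\sqrt T/\gamma)\rceil,\qquad N=d!\,n^d,\qquad h=4\log\big(4dN\log_2(2T)\big).$$
For a box $B$, let $\operatorname{gap}_B(y,g)=\max_{v\in B}\langle g,y-v\rangle$.

**Test$(y)$.** Play $y$ until the average $g$ of the $m$ observations collected in this call satisfies $\gamma\|g\|_1\ge d\sqrt{h/m}$. Return $(y,g)$.

**Trim$(B)$.** The input is a closed axis-parallel box with $k$ sides of positive length, the longest of length $R$.

1. If $k=0$, return the result of Test at the only point of $B$.
2. Set $W=B$ and $r=R$, and perform $n$ sweeps. A sweep takes the following steps for each of the $k$ free coordinates $i$, and then replaces $r$ by $3r/4$.
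   - Let $z$ be the midpoint of the $i$-th side of $W$. Put $W^+=\{u\in B:\operatorname{dist}_\infty(u,W)\le r\}$ and $S=\{u\in W^+:u_i=z\}$.
   - Compute $(y,g)=\mathrm{Trim}(S)$. If $\operatorname{gap}_B(y,g)\le84^k\gamma R\|g\|_1$, return $(y,g)$.
   - Otherwise remove from $W$ the points with $\operatorname{sign}(g_i)(u_i-z)>r/4$.
3. Return the last pair computed.

**Algorithm NT** calls $\mathrm{Trim}([-2,2]^d)$, and calls it again whenever it returns. It needs no exploitation phase, because a successful run ends inside a test at a point where $F$ is too small to detect.

### 3.2 RPC: Recursive Proximal Cuts

A cutting-plane method needs few accurate evaluations, but it requests them at points where $F$ may be large. RPC moves each request to a point where $F$ is small and which yields an equally useful cut. Finding that point is again a root finding problem, at a coarser accuracy.

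An *anchored map* has the form $G(x)=F(x)+\mu x-w$, where $w$ and the *modulus* $\mu>0$ are known. It is $\mu$-strongly monotone and has a unique root $x_G$. An observation of $F$ gives an observation of $G$. Given parameters $\varepsilon\in(0,1/2]$ and $a\ge2$, set
$$J=1+\lceil\log_2(1/\varepsilon)\rceil,\qquad A=(8Ja)^2,\qquad K=\lceil3d\log(128A)\rceil,\qquad\nu=2^{13}d\log(2dT^2).$$
In both subroutines, $\mu$ is the modulus of the current $G$, and the intended input satisfies $\|z-x_G\|\le r$.

**Solve$(G,z,r,\eta)$.** Repeatedly apply the first rule whose condition holds.

1. If $\mu r>\eta$, set $z\leftarrow\mathrm{Halve}(G,z,r)$ and $r\leftarrow r/2$.
2. If $\mu<1$, set $G\leftarrow G+\mu(\cdot-z)$. This doubles the modulus.
3. Otherwise return $z$.

**Halve$(G,z,r)$.** Call $s=\mu r$ the *scale* of the call. Let $U_0$ be the closed ball of center $z$ and radius $r$. For $i=1,\dots,K$:

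1. Let $z_i$ be the centroid of $U_{i-1}$.
2. If $\mu\ge1$, put $y_i=z_i$. Otherwise put $y_i=\mathrm{Solve}\big(G+A\mu(\cdot-z_i),\,z_i,\,2r,\,as\big)$.
3. Play $y_i$ for a batch of $\lceil\nu/s^2\rceil$ rounds, and let $g_i$ be the empirical estimate of $G(y_i)$.
4. Put $U_i=\{u\in U_{i-1}:\langle g_i,u-z_i\rangle\le0\}$.

Return the minimizer over $U_0$ of
$$q(u)=\max_{i\le K}\Big\{\langle g_i,u-z_i\rangle+\frac\mu2\|u-z_i\|^2\Big\}.$$

**Algorithm RPC** computes $\mathrm{Solve}(F+\varepsilon\,\mathrm{Id},0,1,\varepsilon)$ and plays the result in all remaining rounds.

## 4 Performance Analysis of NT and RPC

### 4.1 Regret Upper Bounds

The expected cost of a test admits a bound that does not depend on how weak the signal is. The regret of NT is therefore governed by the number of tests.

**Theorem 4.1.** For every $F\in\mathcal M_d$,
$$R_2^{\rm NT}(F,T)\le(Cd^2\log T)^d\log\log T.$$

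For RPC we first give a bound for all parameters and then tune it.

**Theorem 4.2.** Let $B=K(J+\log_2(2A))$ and $k=\lceil\log(1/\varepsilon)/\log A\rceil$. For every $F\in\mathcal M_d$ and $p\in(0,2]$,
$$R_p^{\rm RPC}(F,T)\le\nu B(8A)^p\varepsilon^{p-2}\sum_{j=0}^k(Ba^{p-2})^j+12(4B)^{k+1}+T(4J\varepsilon)^p.$$

The ratio $Ba^{p-2}$ explains the special role of $p=2$. One more level of recursion multiplies the number of batches by $B$, and the cost of each by $a^{p-2}$. When $p<2$, a large $a$ makes the series converge. When $p=2$, coarse batches cost as much as fine ones.

**Theorem 4.3.** (i) For $0<p<2$,
$$R^\star_p(d,T)\le C(\log T)^{2p}\,(Cd\log^2T)^{2p/(2-p)}\,T^{1-p/2}.$$
(ii) For $p=2$,
$$R^\star_2(d,T)\le\exp\Big(C\sqrt{\log T\,\log(d\log T)}\Big).$$

### 4.2 Error of the Last Iterate

Starting each run at a random time turns a regret bound into a bound for every round.

**Corollary 4.4.** Each of the following bounds is achieved, for all $F\in\mathcal M_d$ and all $t\ge16$, by an algorithm that does not know the horizon:
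$$\mathbb E\|F(x_t)\|\le\frac{Cd^2\log^6t}{\sqrt t},\qquad\qquad\mathbb E\|F(x_t)\|^2\le\frac{(Cd^2\log t)^d\log\log t}{t}.$$

## 5 Fundamental Limits on the Regret

The first lower bound shows that the exponent $d$ in Theorem 4.1 is exact.

**Theorem 5.1.** For every $d\ge1$ and every algorithm $\pi$,
$$\sup_{F\in\mathcal C_d}R_2^\pi(F,T)\ge\Big(\frac{c\log T}{d^2\log\log T}\Big)^d.$$
Hence $R_2^\star(d,T)=(\log T)^{d+o(1)}$ for fixed $d$ as $T\to\infty$.

The proof perturbs an ill-conditioned quadratic by Gaussian bumps at $d$ spatial scales. A learner with low regret must keep refining each coordinate, and each refinement leads it to unexplored bumps at the finer scales. The hard functions are infinitely differentiable and strongly convex, with a condition number that depends on $T$.

The second lower bound matches Theorem 4.3(ii) up to the constant in the exponent.

**Theorem 5.2.** There are absolute constants $c_0>0$ and $T_0$ such that the following holds for $T\ge T_0$ and $\log^2T\le d\le T$. For every algorithm there is $F\in\mathcal C_d$ with
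$$\mathbb P\Big[\sum_{t=1}^T\|F(x_t)\|^2\ge\exp\big(c_0\sqrt{\log T\log d}\big)\Big]\ge\frac1{11}.$$

In particular, no algorithm guarantees $\mathbb E\|F(x_t)\|^2\le\mathrm{poly}(d,\log t)/t$, although Corollary 4.4 gives the analogous bound for the first moment. The theorem also has a consequence for $p<2$.

**Corollary 5.3.** (i) $R_p^\star(d,T)\ge T^{1-p/2}/16$ for all $p\in(0,2]$.

(ii) Let $\max(1,2-c_0/2)\le p<2$. If $R^\star_p(d,T)\le d^\beta\,T^{1-p/2}\,\mathrm{polylog}(T)$ for all $d$ and $T$, then $\beta\ge c_0^2/(8(2-p))$.

## 6 Conclusion

Without strong monotonicity, the played points can attain the residual $t^{-1/2}$, up to factors polynomial in $d$ and $\log t$, in every moment below the second. They cannot do so in the second. Three gaps remain. In fixed dimension, the bounds differ by a power of $\log\log T$. For $d$ between about $\sqrt{\log T}$ and $\log^2T$, they determine $\log R_2^\star$ only up to a factor $O(\log\log T)$. Finally, we do not know the best power of $d$ for $p=1$.

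## References

[1] K. Abe, M. Sakamoto, K. Ariu, A. Iwasaki. Boosting perturbed gradient ascent for last-iterate convergence in games. arXiv:2410.02388.

[2] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[3] L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. JMLR, 2024.

[4] R. Combes, A. Proutière. Unimodal bandits without smoothness. arXiv:1406.7447.

[5] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

[6] P. Frazier, S. Henderson, R. Waeber. Probabilistic bisection converges almost as quickly as stochastic approximation. Math. Oper. Res., 2019.

[7] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[8] E. Gladin, I. Kuruzov, F. Stonyakin, D. Pasechnyuk, M. Alkousa, A. Gasnikov. Solving strongly convex-concave composite saddle point problems with a small dimension of one of the variables. Preprint, 2020.

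[9] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.

[10] Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, P. Mertikopoulos. No-regret learning in games with noisy feedback: faster rates and adaptivity via learning rate separation. NeurIPS, 2022.

[11] J.-H. Kim, A. Alacaoglu. Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities. arXiv:2609.15257.

[12] T. L. Lai, H. Robbins. Adaptive design and stochastic approximation. Ann. Statist., 1979.

[13] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.

[14] H. Robbins, S. Monro. A stochastic approximation method. Ann. Math. Statist., 1951.

[15] M. Solodov, B. Svaiter. A hybrid projection-proximal point algorithm. J. Convex Anal., 1999.

[16] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

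[17] C. Z. Wei. Multivariate adaptive stochastic approximation. Ann. Statist., 1987.

[18] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[19] Y. Yu, M. Banerjee, Y. Ritov. The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591.

## Appendix A: Proofs

The standard facts (F1)–(F3) and Lemmas A.2 and A.3 are collected in Section A.8.

### A.1 Proof of Theorem 4.1

Call a pair $(y,g)$ returned by Test *valid* if $\|g-F(y)\|_1\le\gamma\|g\|_1$. Every pair returned within the horizon satisfies
$$\gamma\|g\|_1\ge d/\sqrt T.\tag{1}$$

**Correctness of Trim.** We show by induction on $k$ that, if all its tests return valid pairs, Trim$(B)$ returns a valid pair with $y\in B$ and
$$\operatorname{gap}_B(y,g)\le84^k\gamma R\|g\|_1.\tag{2}$$
The case $k=0$ is trivial. Let $k\ge1$. By (F2), fix $x^\circ\in B$ with $\langle F(x^\circ),x^\circ-v\rangle\le0$ for all $v\in B$. The sides of $W$ never exceed $r$, since a removal leaves a side of length at most $r/2+r/4$. The sides of $W^+$ are thus at most $3r$. We check that $x^\circ$ stays in $W$.

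Let $(y,g)=\mathrm{Trim}(S)$ and $\beta=6\cdot84^{k-1}\gamma\|g\|_1$. Monotonicity gives $\langle F(y),x^\circ-y\rangle\le0$, so $\langle g,x^\circ-y\rangle\le3r\gamma\|g\|_1\le\beta r/2$. By induction, $\operatorname{gap}_S(y,g)\le\beta r/2$. Therefore
$$\max\{\langle g,y-u\rangle,\ \langle g,x^\circ-u\rangle\}\le\beta r\qquad\text{for all }u\in S.\tag{3}$$

Suppose $|g_i|\ge4\beta$. Take for $u$ the projection of $x^\circ$ on $S$. Then (3) gives $g_i(x_i^\circ-z)\le\beta r$, so $x^\circ$ is not removed.

Suppose $|g_i|<4\beta$. Every $u\in W^+$ has $|u_i-z|\le3r/2$, so (3) extends to $u\in W^+$ with the bound $7\beta r$. For $v\in B$, the point $x^\circ+(r/R)(v-x^\circ)$ belongs to $W^+$. Hence $\langle g,x^\circ-v\rangle\le7\beta R$. Also $\langle g,y-x^\circ\rangle\le7\beta r$. Adding these gives $\operatorname{gap}_B(y,g)\le14\beta R$, which is (2). The call then returns before any removal.

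If the last sweep is reached, then $r\le\gamma R/(12\sqrt T)$. Since $R\le4$, this and (1) give $3r\le\gamma R$ and $3dr\le\gamma\|g\|_1$. Hence $\|g-F(x^\circ)\|_1\le\gamma\|g\|_1+3dr\le2\gamma\|g\|_1$. For every $v\in B$,
$$\langle g,y-v\rangle\le3r\|g\|_1+\langle g-F(x^\circ),x^\circ-v\rangle\le3\gamma R\|g\|_1.$$
So the call returns a pair satisfying (2), and the induction is complete.

**Number of tests.** Let $B=[-2,2]^d$. A valid pair with $y\in B$ satisfies $\langle g,y-x^\star\rangle\ge-3\gamma\|g\|_1$. Choosing $v=x^\star-\operatorname{sign}(g)\in B$ gives $\operatorname{gap}_B(y,g)\ge(1-3\gamma)\|g\|_1$. Since $g\ne0$, this exceeds the right side of (2), which equals $\|g\|_1/2$. A top-level call can therefore return only if one of its tests returns an invalid pair.

An invalid pair requires that, for some $m\le T$, the sum of the first $m$ noise vectors of the test has sup-norm at least $\sqrt{hm}$. Apply (F1) to each range $2^j\le m<2^{j+1}$. Given the past, the probability is at most $2d\log_2(2T)e^{-h/4}=1/(2N)$. A top-level call starts at most $N$ tests, so it returns with conditional probability at most $1/2$. The expected number of tests started is thus at most $2N$.

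**Cost of a test.** Let $\Delta=\|F(y)\|\le3\sqrt d$, and assume $\Delta>0$. For $m\ge4d^2h/(\gamma\Delta)^2$, the test continues beyond $m$ rounds only if the average noise has sup-norm at least $\Delta/(2d)$. This has probability at most $2de^{-m\Delta^2/(8d^2)}$. The conditional expected cost of the test is therefore at most
$$\Delta^2\Big(1+\frac{4d^2h}{\gamma^2\Delta^2}+\frac{16d^3}{\Delta^2}\Big)\le\frac{29d^3h}{\gamma^2}.$$
The regret is at most $58Nd^3h/\gamma^2$. The theorem follows from $N\le(Cd^2\log T)^d$ and $h\le Cd^2\log\log T$. ∎

### A.2 Proof of Theorem 4.2

**Size of the recursion.** The bounds in this step hold on every sample path. Each modulus is at least $\varepsilon$, so a call of Solve applies rule 2 at most $J-1$ times. Initially $\mu r\le2A\eta$. Rule 2 doubles $\mu r$, while rule 1 halves it and requires $\mu r>\eta$. Thus Solve calls Halve at most $J+\log_2(2A)$ times. These calls play at most $B$ batches, not counting those of nested calls.

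Give the initial call of Solve depth $0$. At depth $j$ there are at most $B^{j+1}$ batches, and every call of Halve has
$$\mu\ge A^j\varepsilon,\qquad s\ge a^j\varepsilon,\qquad r\le2^j.$$
The recursion stops when $\mu\ge1$, so the depth is at most $k$.

Halve returns a point of $U_0$, and successive radii halve. All centers and centroids in a call of Solve thus lie within $2r$ of its initial center. Every played point then has norm at most $\sum_{j\le k}2^{j+1}=2^{k+2}-2$. Hence each round costs at most $4^{k+2}$.

By (F1) and a union bound over at most $T$ batches, with probability at least $1-1/T$ every completed batch satisfies $\|g_i-G(y_i)\|\le s/64$. We work on this event.

**Correctness.** We prove two claims by induction from the deepest calls. Both assume $\|z-x_G\|\le r$ at the input.

- (S) The output $y$ of Solve$(G,z,r,\eta)$ satisfies $\|G(y)\|\le2J\eta$. Every map $G'$ formed by rule 2 in this call satisfies $\|F(x_{G'})-F(x_G)\|\le2J\eta$.
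- (H) The output of Halve$(G,z,r)$ is within $r/2$ of $x_G$. Moreover $\|F(y_i)\|\le\|F(x_G)\|+4As$ for all $i$.

*Proof of (S).* By (H) and Lemma A.2, both rules keep the current root within the current radius of the current center. Rule 2 is applied only when $\mu r\le\eta$. By Lemma A.2, it then changes the value of $F$ at the root by at most $2\eta$. This proves the second statement.

The final map $G'$ has modulus $\mu'\ge1$, and the final radius satisfies $\mu'r'\le\eta$. So $\|G'(y)\|\le(1+\mu')r'\le2\eta$. A term $\mu(\cdot-z)$ added at radius $r$ has norm at most $2\mu r\le2\eta$ at $y$. Subtracting at most $J-1$ such terms proves the first statement.

*Proof of (H).* Note that $\|z_i-x_G\|\le2r$. We claim that
$$\langle G(y_i),x_G-z_i\rangle+\frac\mu2\|x_G-z_i\|^2\le\frac{\mu r^2}{32},\qquad\|G(y_i)\|\le\frac{13}4As,\qquad\|y_i-x_G\|\le3r.\tag{4}$$
If $\mu\ge1$, then $y_i=z_i$, and (4) follows from strong monotonicity and $\|G(z_i)\|\le2(1+\mu)r\le4s$.

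If $\mu<1$, let $\lambda=A\mu$ and $H=G+\lambda(\cdot-z_i)$. By Lemma A.2, $x_H$ is within $2r$ of both $z_i$ and $x_G$. So (S) applies and gives $\|H(y_i)\|\le\delta:=2Jas=\sqrt A\,s/4$. Then $\|y_i-x_H\|\le\delta/\lambda\le r$, which yields the last two bounds in (4). For the first,
$$\begin{aligned}\langle G(y_i),x_G-z_i\rangle&=\langle G(y_i),x_G-y_i\rangle+\langle H(y_i),y_i-z_i\rangle-\lambda\|y_i-z_i\|^2\\&\le-\mu\|x_G-y_i\|^2-\frac\lambda2\|y_i-z_i\|^2+\frac{\delta^2}{2\lambda}\\&\le-\frac\mu2\|x_G-z_i\|^2+\frac{\mu r^2}{32}.\end{aligned}$$

The bound on $\|F(y_i)\|$ follows from (4) and the identity $F(y_i)=F(x_G)+G(y_i)-\mu(y_i-x_G)$. Replacing $G(y_i)$ by $g_i$ in (4) gives $q(x_G)\le\mu r^2/16$ and $\|g_i\|\le4As$.

Suppose some $u\in U_0$ had $\langle g_i,u-z_i\rangle<-\mu r^2/16$ for all $i$. Then all $g_i$ would be nonzero, and $U_K$ would contain $u+(U_0-u)/(128A)$. By (F3) we would get $(128A)^{-d}\le(1-1/e)^K$, contrary to the choice of $K$. Hence $q\ge-\mu r^2/16$ on $U_0$.

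The function $q$ is $\mu$-strongly convex. Its minimizer $z'$ over $U_0$ therefore satisfies
$$\frac\mu2\|x_G-z'\|^2\le q(x_G)-q(z')\le\frac{\mu r^2}8,$$
which proves (H).

**Regret.** Every call of Halve satisfies $\|F(x_G)\|\le4As$, by induction on the depth. The root of $F+\varepsilon\,\mathrm{Id}$ has norm at most $1$ by Lemma A.2. So at depth $0$, (S) gives $\|F(x_G)\|\le\varepsilon+2J\varepsilon\le4As$. A call with map $G'$ and scale $s'$, nested directly in a call with map $G$ and scale $s$, has $s'\ge2s$. By Lemma A.2 and (S),
$$\|F(x_{G'})\|\le4As+2(A+1)s+2Jas\le8As\le4As'.$$

By (H), a batch at scale $s$ is thus played where $\|F\|\le8As$. It costs at most $\nu(8A)^ps^{p-2}+4^{k+2}$, where the second term accounts for rounding up its length. The final point has norm at most $2$, so its residual is at most $2J\varepsilon+2\varepsilon\le4J\varepsilon$. The failure event contributes at most $4^{k+2}$ to the expectation. Summing over depths, with $\sum_{j\le k}B^{j+1}\le2B^{k+1}$, proves the theorem. ∎

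### A.3 Proof of Theorem 4.3

(i) Take $a=(C_1d\log^2T)^{1/(2-p)}$ and $\varepsilon=a^2/\sqrt T$, where $C_1\ge4$. If $\varepsilon>1/2$, playing the origin costs at most $T\le T(2\varepsilon)^p$.

Otherwise $d\le a^2\le\sqrt T$, so $J$ and $\log A$ are $O(\log T)$, with constants independent of $C_1$ and $p$. For a large enough absolute constant $C_1$, both $4B$ and $\nu$ are then at most $a^{2-p}$. The series in Theorem 4.2 is at most $4/3$, so the first term is at most $(512J^2)^pa^4\varepsilon^{p-2}$. Since $a^{k-1}\le1/\varepsilon$, the second term is at most $12a^4\varepsilon^{p-2}$. Finally $a^4\varepsilon^{p-2}=T\varepsilon^p$. In both cases the regret is at most $C(\log T)^{2p}T\varepsilon^p$, as claimed.

(ii) Let $u=\sqrt{\log T\log(d\log T)}$. If $d>T$, then $T\le e^u$ and there is nothing to prove. Otherwise take $a=e^u$ and $\varepsilon=T^{-1/2}$. Then $\log A=O(u)$ and $k+1\le2+(\log T)/u$. Both $\log\nu$ and $\log(4B)$ are $O(\log(d\log T))$, and $\log(d\log T)=O(u)$. Each term in Theorem 4.2 is therefore $e^{O(u)}$. ∎

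### A.4 Proof of Corollary 4.4

Let $\bar R(T)$ be the regret bound of the chosen algorithm at horizon $T$. For $j\ge4$, let block $j$ consist of rounds $2^{j+1},\dots,2^{j+2}-1$. In this block, run the algorithm with horizon $2^j$, starting at a round drawn uniformly from the first $2^j$ rounds of the block. In the other rounds, play a point drawn uniformly from the previous run, or the origin if there is none.

A fixed round $t$ of block $j$ coincides with any given step of the run with probability at most $2^{-j}$, independently of the run. Hence, for $j\ge5$,
$$\mathbb E\|F(x_t)\|^p\le2^{-j}\bar R(2^j)+2^{-(j-1)}\bar R(2^{j-1}).$$
Apply Theorem 4.3(i) with $p=1$, or Theorem 4.1. The rounds $t<64$ are covered by enlarging $C$. ∎

### A.5 Proof of Theorem 5.1

Let $R$ be the supremum in the statement. The first round against the two maps $x\mapsto x\pm e_1$ shows that $R\ge1$. For a large absolute constant $C_1$, set
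$$M=\lceil(C_1\log T)^d\rceil,\qquad m=\Big\lfloor\frac{\log T}{60d\log M}\Big\rfloor,\qquad\rho=M^{-4m}.$$
We have $\log M\le Cd\log\log T$. If $m=0$, the claimed bound is at most $1$ for small $c$. It thus suffices to prove $R\ge(m/2)^d$ when $m\ge1$.

**Step 1: the prior.** Let $D=\operatorname{diag}(\rho^3,\rho^6,\dots,\rho^{3d})$ and $\ell_i=\rho^{5d-2i}$. We use the coordinates $y=Dx$. An *$i$-cell* is a set
$$\{y\in\mathbb R^d:(y_i,\dots,y_d)\in\ell_i(v+[0,1)^{d-i+1})\},\qquad v\in\mathbb Z^{d-i+1}.$$
Each $(i-1)$-cell lies in one $i$-cell. Two $i$-cells are *neighbors* if their closures meet. Let $\mathcal Q_i$ be the set of $i$-cells that meet $[-T^2,T^2]^d$. These sets contain at most $T^{5d}$ cells in total.

Fix a smooth $\psi:\mathbb R\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$. Put $\phi_i(u)=u_i\prod_{j\ge i}\psi(u_j)$. Its gradient and Hessian have norm at most $C_0d$, for an absolute constant $C_0\ge1$. Let $c_Q$ be the center of $Q$ in the constrained coordinates, and let the $\theta_Q$ be independent standard Gaussians. Define
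$$V_i(y)=\frac{\ell_i^2}M\sum_{Q\in\mathcal Q_i}\theta_Q\,\phi_i\Big(\frac{y-c_Q}{\ell_i}\Big),\qquad V(y)=\frac14\|y\|^2+\sum_{i=1}^dV_i(y),\qquad F(x)=D\nabla V(Dx).$$

Let $\mathcal E=\{\|\theta\|_\infty\le\sqrt M\}$. A point lies in the supports of at most $2^d$ terms of $V_i$, and $\sqrt M\ge4C_0d^22^d$. So on $\mathcal E$,
$$\|\nabla V_i\|\le\frac{\ell_i}{4d},\qquad\|\nabla^2V_i\|\le\frac1{4d}.\tag{5}$$
Then $\frac14I\preceq\nabla^2V\preceq\frac34I$, and the minimizer of $V$ has norm at most $\ell_d=\rho^{3d}$. Hence $F\in\mathcal C_d$ on $\mathcal E$.

On $\mathcal E$, the map $F$ is strongly monotone with modulus $\rho^{6d}/4\ge1/(4\sqrt T)$. One play with $\|x\|>T^2$ therefore costs at least $T$. Modify the algorithm so that, instead of making such a play, it stays at the origin for all remaining rounds. This does not increase the regret on $\mathcal E$.

For every $\theta$ we have $\|F(x)\|\le\|x\|+\|\theta\|_\infty$. The contribution of $\mathcal E^c$ to the Bayes regret $\bar R$ is thus at most
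$$4T^5\,\mathbb E\big[\|\theta\|_\infty^2\mathbf 1_{\mathcal E^c}\big]\le12\,T^{5+5d}e^{-M/4}\le1.$$
Similarly $\mathbb P[\mathcal E^c]\le1/8$. Hence $\bar R\le R+1\le2R$, and it suffices to prove $\bar R\ge4(m/2)^d$. Since $M\ge48m^d$, we may assume
$$12\cdot2^d\bar R\le M.\tag{6}$$

**Step 2: the posterior.** The vector $F(x)$ is affine in $\theta$. Let $a_Q(x)$ be the coefficient of $\theta_Q$. Put $s_i=\rho^{5d+i}/M$ and $n_i=s_i^{-2}$, so that $n_{i+1}=M^{8m}n_i$. For $Q\in\mathcal Q_i$:

- $a_Q$ vanishes outside $Q$ and its neighbors;
- $\|a_Q\|\le C_0d\,s_i$ everywhere;
- the $i$-th coordinate of $a_Q$ equals $s_i$ on $Q$.

Let $A_t$ be the matrix with columns $a_Q(x_t)$. Given $\mathcal F_t$, the vector $\theta$ is Gaussian with precision matrix $P_t=I+\sum_{u\le t}A_u^\top A_u$. Therefore
$$\mathbb E\big[\|F(x_t)\|^2\mid\mathcal F_{t-1}\big]\ge\operatorname{tr}(A_tP_{t-1}^{-1}A_t^\top)\ge\log\det P_t-\log\det P_{t-1}.$$
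With $\Gamma=\log\det P_T$, this gives $\mathbb E\Gamma\le\bar R$.

Let $N_Q$ be the total number of plays in $Q$. Split $\mathcal Q_i$ into at most $2^d$ classes according to the parities of $v$. Bumps in one class have disjoint supports. The corresponding principal submatrix of $P_T$ is thus diagonal, with entries at least $1+N_Q/n_i$. Its determinant is at most $\det P_T$, because $P_T\succeq I$. Hence
$$\frac23\sum_{Q\in\mathcal Q_i}\min\{1,N_Q/n_i\}\le\sum_{Q\in\mathcal Q_i}\log(1+N_Q/n_i)\le2^d\,\Gamma.\tag{7}$$

Let $\sigma_{i,t}^2$ be the variance of $F_i(x_t)$ given $\mathcal F_{t-1}$. Let $Q$ be the $i$-cell played in round $t$, and let $N'$ count the earlier plays in $Q$ and its neighbors. The Cauchy–Schwarz inequality $b^\top P^{-1}b\ge b_Q^2/P_{QQ}$ gives
$$\sigma_{i,t}^2\ge\frac1{n_i+C_0^2d^2N'}.\tag{8}$$

**Step 3: a typical event.** For $2\le i\le d$, call $(i,t)$ a *checkpoint* if round $t$ is the $(n_iM^{8j})$-th play in its $(i-1)$-cell for some $0\le j<m$. This property is $\mathcal F_{t-1}$-measurable. By (6) and (7), the expected number of checkpoints is at most $mdM/8\le M^2/8$. Given $\mathcal F_{t-1}$, the Gaussian variable $F_i(x_t)$ has absolute value below $M^{-2}\sigma_{i,t}$ with probability at most $M^{-2}$.

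Apply Markov's inequality to $\Gamma$ and to the total cost, both at the threshold $8\bar R$. With probability at least $1/2$, the event $\mathcal E$ holds together with
$$\sum_t\|F(x_t)\|^2\le M,\qquad\sum_{Q\in\mathcal Q_i}\min\{1,N_Q/n_i\}\le M\quad\text{for all }i,\tag{9}$$
$$|F_i(x_t)|\ge M^{-2}\sigma_{i,t}\quad\text{at every checkpoint }(i,t).\tag{10}$$
Fix an outcome in this event. From (9),
$$\sum_{Q\in\mathcal Q_i}\min\{b,N_Q\}\le Mb\qquad\text{for every }b\ge n_i.\tag{11}$$

**Step 4: clusters multiply.** An $i$-cell is *heavy* if $N_Q\ge n_i$. An *$i$-cluster* is a connected component of the heavy $i$-cells under the neighbor relation. It is *complete* if one of its cells has $N_Q\ge n_{i+1}$. Let $Z_i$ be the number of complete $i$-clusters. Since $Mn_{d+1}\le M^{59md}<T$, (11) gives $Z_d\ge1$. We prove that $Z_{i-1}\ge mZ_i$ for $2\le i\le d$.

By (9), an $(i-1)$-cluster has at most $M$ cells. Its sup-norm diameter in $(y_i,\dots,y_d)$ is then at most $M\ell_{i-1}<\ell_i$, so it meets at most one $i$-cluster. Next, write
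$$F_i=\rho^{3i}\Big(\frac{y_i}2+\partial_iV_i+\sum_{i'<i}\partial_iV_{i'}\Big).$$
By (5), the first two terms form a $1$-Lipschitz function of $(y_i,\dots,y_d)$, and the sum has absolute value at most $\ell_{i-1}/4$. The oscillation of $F_i$ on an $(i-1)$-cluster is therefore at most
$$\rho^{3i}\ell_{i-1}(\sqrt d\,M+1)\le M^3\rho^2s_i<\rho s_i.\tag{12}$$

Fix a complete $i$-cluster $\mathcal K$, and let $b_j=n_iM^{8j}$ for $0\le j<m$. The cluster receives more than $Mb_{m-1}$ plays. By (11), some $(i-1)$-cell inside it receives at least $b_{m-1}$. Let $Q_j$ be the first $(i-1)$-cell inside $\mathcal K$ to receive $b_j$ plays, and let $t_j$ be the round in which this happens. Since $b_j\ge n_i$, the cell $Q_j$ belongs to a complete $(i-1)$-cluster.

By (11), $\mathcal K$ has received at most $Mb_j$ plays by round $t_j$. The $i$-cells that are not heavy receive at most $Mn_i$ plays in all. A neighbor of a cell of $\mathcal K$ is either in $\mathcal K$ or not heavy. So (8) applies with $N'\le2Mb_j$, and gives $\sigma_{i,t_j}^2\ge1/(M^2b_j)$. The pair $(i,t_j)$ is a checkpoint, so (10) gives
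$$|F_i(x_{t_j})|\ge M^{-3}b_j^{-1/2}.$$

Now let $j'>j$. By the cost bound in (9), some point played in $Q_{j'}$ has
$$|F_i|\le(M/b_{j'})^{1/2}\le\tfrac12M^{-3}b_j^{-1/2}.$$
The two values of $F_i$ differ by at least $\frac12M^{-3}b_j^{-1/2}\ge\frac M2\rho s_i$. By (12), $Q_j$ and $Q_{j'}$ lie in different clusters. Thus $\mathcal K$ meets $m$ complete $(i-1)$-clusters, none of which meets another $i$-cluster.

It follows that $Z_1\ge m^{d-1}$. By (7), $2^d\Gamma\ge m^{d-1}\log(M^{8m})\ge8m^d$. This holds with probability at least $1/2$, so $\bar R\ge\mathbb E\Gamma\ge4(m/2)^d$. ∎

### A.6 Proof of Theorem 5.2

We build a function from a long sequence of hidden pieces that must be learned in order. The integers $m\ge2$ and $k,q\ge1$ are chosen in Step 3. All functions below have Lipschitz gradients, and bounds on Hessians are meant almost everywhere. Fix a smooth nondecreasing $\sigma$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

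**Step 1: one chain.** Split the coordinates of $\mathbb R^{mq}$ into $m$ groups of size $q$. Let $u_i$ have independent uniform entries $\pm q^{-1/2}$ in group $i$ and zeros elsewhere. In this proof, $y_i$ denotes $\langle u_i,y\rangle$, and $y_0=8m$. Put $r=8m^2$ and $\zeta(y)=\sigma(3-\|y\|/r)$. For $0\le j\le m$, define
$$g^j(y)=\frac{\|y\|^2}{2r^2}+L(\|y\|-r)_+^2+\zeta(y)\sum_{i=1}^j(y_{i-1}-y_i-4)_+^3.$$
Here $L=m^{O(1)}$ bounds the Hessian norm of the last term for all $j$. We call the $i$-th summand, multiplied by $\zeta$, *link $i$*.

The last term is convex on $\{\|y\|\le2r\}$. Outside this ball, the middle term has Hessian at least $LI$. So $g^j$ is $r^{-2}$-strongly convex. Evaluating at $8m\sum_iu_i$ shows that $\min g^j\le1/2$.

If $\|y\|>2r$, then $g^j(y)\ge1$. If $\|y\|\le2r$ and $y_j<3$, then $y_{i-1}-y_i\ge5$ for some $i\le j$, and again $g^j(y)\ge1$. In both cases, strong convexity gives $\|\nabla g^j(y)\|\ge1/r$. Hence there is $\Lambda=m^{O(1)}$ such that
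$$\tfrac2\Lambda I\preceq\nabla^2g^j\preceq\tfrac\Lambda2I,\qquad|g^j-g^0|\le\tfrac\Lambda2,\qquad\|\nabla g^j-\nabla g^0\|\le\tfrac\Lambda2,\tag{13}$$
$$\|\nabla g^j(y)\|\ge2/\Lambda\qquad\text{if }y_j<3\text{ or }\|y\|>2r.\tag{14}$$

**Step 2: nested chains.** Let $N_0=0$ and $N_\kappa=m(N_{\kappa-1}+1)$, so that $m^k\le N_k\le(2m)^k$. Take $\delta=m^{-C_1k}$ and then $\rho=m^{-C_2k}$, with absolute constants large enough that
$$k\delta\le\min\{1/\Lambda,\ N_k^{-1/2}/2\},\qquad C\rho\Lambda^2(mN_k)^3\le\delta.\tag{15}$$
Here $C$ is a large constant depending only on $\sigma$. Let $D_\kappa=\operatorname{diag}(\rho^{-2}D_{\kappa-1},I_{mq})$, with $D_0$ empty, and let $\alpha=2me^{-q/(72r^2)}$.

**Lemma A.1.** For each $\kappa\le k$ there are random functions $h^0,\dots,h^{N_\kappa}$ on $\mathbb R^{\kappa mq}$, adapted to a filtration $(\mathcal G_l)$, with the following properties.

(a) The function $h^0$ is deterministic and $\nabla h^0(0)=0$. For all $l$,
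$$(2/\Lambda-\kappa\delta)I\preceq\nabla^2h^l\preceq(\Lambda/2+\kappa\delta)I,\qquad|h^l-h^0|\le\Lambda,\qquad\|\nabla h^l-\nabla h^0\|\le\Lambda.$$

(b) Put $\Phi^l=D_\kappa\nabla h^l$. Call a point $z$ *good at step $l$* if
$$\|\Phi^l(z)\|\ge1/\Lambda\qquad\text{and}\qquad\|\Phi^{l'}(z)-\Phi^l(z)\|\le\kappa\delta\|\Phi^l(z)\|\ \text{ for all }l'\ge l.$$
For $l\ge1$, every fixed point is good at step $l$ with probability at least $1-\kappa\alpha$, conditionally on $\mathcal G_{l-1}$.

*Proof.* The case $\kappa=0$ is trivial. Let $n=N_{\kappa-1}$. Take independent copies $h_1,\dots,h_m$ of the sequence for $\kappa-1$, independent of $u_1,\dots,u_m$. Reveal the $n$ steps of $h_1$, then $u_1$, then the $n$ steps of $h_2$, then $u_2$, and so on. This gives $N_\kappa$ steps.

Write $(j,l)$ for the step at which $u_1,\dots,u_j$ and $l$ steps of $h_{j+1}$ have been revealed. For $i\le\min(j+1,m)$, put
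$$t_i^j(y)=n\,\zeta(y/2)\,\sigma(y_{i-1}-2)\prod_{i'=i}^j\sigma(2-y_{i'}).$$
For given $j$ and $y$, at most one of these numbers is nonzero. Indeed, $t_i^j(y)>0$ forces $y_{i-1}>2$, which annihilates all those with a smaller index. The function at step $(j,l)$ is
$$V^{j,l}(w,y)=g^j(y)+\rho^2\Big[h^0+\sum_{(i,l')}\sigma\big(t_i^j(y)-l'+1\big)\,\big(h_i^{l'}-h_i^{l'-1}\big)\Big](w/\rho),$$
where the sum is over the steps $l'\ge1$ of the copies $i$ revealed so far. For fixed $y$, the bracket is a convex combination of at most two consecutive members of a single copy.

*Property (a).* The $ww$ block of the Hessian is a convex combination of Hessians from level $\kappa-1$. The sum has at most $mn$ terms. Their coefficients have first and second derivatives of norm $O((mn)^2)$. The increments and their gradients are bounded by $2\Lambda$. By (15), the Hessian of $V^{j,l}$ is therefore within $\delta$ of the block diagonal matrix formed by the $ww$ block and $\nabla^2g^j$. Likewise,
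$$\|\nabla_yV^{j,l}-\nabla g^j\|\le\delta.\tag{16}$$
Together with (13) and the induction hypothesis, this proves (a).

*Property (b).* Fix $(w,y)$ and a step $(j,l)$. By (14) and (16), the point is good whenever both of the following hold:

- $y_j<3$ or $\|y\|>2r$;
- all later functions coincide with $V^{j,l}$ near $(w,y)$.

This is the case if $\|y\|>6r$, so assume $\|y\|\le6r$. Let $j'=j$ if $l=0$, and $j'=j+1$ otherwise. The vectors $u_{j'},\dots,u_m$ are independent of the preceding steps. By Hoeffding's inequality, except with probability $\alpha$ we have $|y_i|<1$ for all $i\ge j'$. Near $(w,y)$, the links and copies with index above $j'$ then contribute nothing, and $\sigma(2-y_i)=1$ for $i\ge j'$.

If $l=0$, both conditions above hold, and the point is good. Let $l\ge1$, and put $t=t_{j+1}^j(y)$.

Suppose $t<l$. Then $t<n$, so $y_j<3$ or $\|y\|>4r$. In either case link $j+1$ vanishes near the point. So do the coefficients of the steps $l'>l$ of copy $j+1$. Both conditions hold again.

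Suppose $t\ge l$. The $w$-part of $D_\kappa\nabla V^{j,l}$ is then $\rho^{-1}\Phi^l_{j+1}(w/\rho)$. At every later step it is a convex combination of the vectors $\rho^{-1}\Phi_{j+1}^{l'}(w/\rho)$ with $l'\ge l$. Except with probability $(\kappa-1)\alpha$, the point $w/\rho$ is good at step $l$ for copy $j+1$. The $w$-part then has norm at least $1/(\rho\Lambda)$, and its later changes are at most $(\kappa-1)\delta$ times its norm. By (a) and (15), the $y$-part changes by at most $2\Lambda\le\delta/(\rho\Lambda)$. The point is therefore good. ∎

**Step 3: scaling and parameters.** Take the sequence for $\kappa=k$, and write $N=N_k$. Let $F^l$ be the gradient of
$$x\mapsto\rho^{4k}\Lambda^{-5}\,h^l(\Lambda^2D_kx).$$
By (a), $h^l$ has Hessian between $\Lambda^{-1}I$ and $\Lambda I$, and a minimizer of norm at most $\Lambda^2$. Since $I\preceq D_k\preceq\rho^{-2k}I$, we get $F^l\in\mathcal C_{kmq}$.

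Say that $x$ is good at step $l$ if $\Lambda^2D_kx$ is. Such a point satisfies
$$\|F^l(x)\|\ge\epsilon:=\rho^{4k}\Lambda^{-4},\qquad\|F^N(x)-F^l(x)\|\le k\delta\|F^l(x)\|.\tag{17}$$
Moreover, $N/\epsilon^2\le m^{C_3k^2}$ for an absolute constant $C_3\ge2$.

The map may ignore some coordinates, so we can replace $d$ by $\min\{d,\lfloor T^{1/C_3}\rfloor\}$. For large $T$, this changes $\log d$ by at most a constant factor and preserves $d\ge\log^2T$. Choose
$$m=\lfloor d^{1/25}\rfloor,\qquad k=\Big\lfloor\sqrt{\frac{\log T}{C_3\log m}}\Big\rfloor\ge1,\qquad q=\lceil Cm^4\log T\rceil,$$
with $C$ large enough that $\alpha\le T^{-5}$. For large $T$,
$$kmq\le Cd^{19/20}\le d,\qquad T\epsilon^2\ge N,\qquad N/4\ge\exp\big(c_0\sqrt{\log T\log d}\big).$$

**Step 4: each step costs one unit of regret.** As functions of the instance and the transcript, define $S_0=0$ and
$$l(t)=\min\{N,1+\lfloor S_{t-1}\rfloor\},\qquad S_t=S_{t-1}+\|F^{l(t)}(x_t)\|^2.$$
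Call round $t$ *bad* if $x_t$ is not good at step $l(t)$. Let $\tau$ be the first round that is bad or has $S_t\ge N$. By (17) and $T\epsilon^2\ge N$, we have $\tau\le T$. Let $E$ be the event that round $\tau$ is not bad.

Let $P$ be the law under which $Y_t$ has mean $F^{l(t)}(x_t)$. For $1\le l\le N$, let $Q_l$ be the law under which $Y_t$ has this mean while $l(t)<l$, and mean zero afterwards. Under $Q_l$, the played points are conditionally independent of the instance given $\mathcal G_{l-1}$. By Lemma A.1, the $Q_l$-probability that one of them is not good at step $l$ is at most $Tk\alpha$.

Put $\tau_l=\min\{\tau,\inf\{t:S_t\ge l\}\}$. Before $\tau_l$, the means under $P$ and $Q_l$ differ only in rounds with $l-1\le S_{t-1}\le S_t<l$. Their squared differences thus sum to at most $1$. If round $\tau$ is bad and $l(\tau)=l$, then $\tau_l=\tau$, so $x_{\tau_l}$ is not good at step $l$. Lemma A.3 and a union bound over $l$ give
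$$P[E^c]\le N\sqrt{eTk\alpha}\le1/2.$$

Finally, let $Q$ be the true law for the random map $F=F^N$. By (15) and (17), the squared differences between the means under $P$ and $Q$ before round $\tau$ sum to at most $(k\delta)^2N\le1$. Lemma A.3 gives $Q[E]\ge1/(4e)>1/11$. On $E$,
$$\sum_{t\le\tau}\|F^N(x_t)\|^2\ge(1-k\delta)^2S_\tau\ge N/4.$$
Some realization of the instance therefore satisfies the conclusion. ∎

### A.7 Proof of Corollary 5.3

(i) Consider $F_\pm(x)=x\pm e_1/(2\sqrt T)$. The two laws of the transcript have Kullback–Leibler divergence $1/2$, and hence total variation distance at most $1/2$. At every point, one of the two maps has norm at least $1/(2\sqrt T)$. The two regrets thus sum to at least $\frac T2(2\sqrt T)^{-p}$, which gives the claim.

(ii) We have $\sum_t\|F(x_t)\|^p\ge\big(\sum_t\|F(x_t)\|^2\big)^{p/2}$. Since $p\ge1$, Theorem 5.2 gives
$$R^\star_p(d,T)\ge\tfrac1{11}\exp\Big(\tfrac{c_0}2\sqrt{\log T\log d}\Big)$$
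in its range of validity. Take $z=c_0/(2(2-p))\ge1$ and $T=\lceil d^{z^2}\rceil$, and let $d\to\infty$. Comparing powers of $d$ yields
$$\beta\ge\frac{c_0z}2-\frac{(2-p)z^2}2=\frac{c_0^2}{8(2-p)}.$$
∎

### A.8 Technical results

We use three standard facts.

**(F1)** For independent $N(0,I_d)$ vectors $\xi_1,\xi_2,\dots$ and $u>0$,
$$\mathbb P\Big[\max_{j\le m}\|\xi_1+\dots+\xi_j\|_\infty\ge u\Big]\le2de^{-u^2/(2m)}.$$

**(F2)** If $B$ is nonempty, compact and convex and $F$ is continuous, some $x^\circ\in B$ satisfies $\langle F(x^\circ),x^\circ-v\rangle\le0$ for all $v\in B$. This is Brouwer's theorem applied to $x\mapsto\operatorname{proj}_B(x-F(x))$.

**(F3)** A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [9].

The next lemma records the usual contraction property of a proximal step.

**Lemma A.2.** Let $G(x)=F(x)+\mu x-w$ with $\mu\ge0$, and let $x_G$ be a root of $G$. Let $H=G+\lambda(\cdot-z)$ with $\lambda>0$. Then $\|x_H-z\|$ and $\|x_H-x_G\|$ are both at most $\|x_G-z\|$, and
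$$\|F(x_H)-F(x_G)\|\le(\mu+\lambda)\|x_G-z\|.$$

*Proof.* Monotonicity gives $0\le\langle G(x_H),x_H-x_G\rangle=\lambda\langle z-x_H,x_H-x_G\rangle$. Hence $\|z-x_G\|^2\ge\|z-x_H\|^2+\|x_H-x_G\|^2$. For the last claim, use $F(x_H)-F(x_G)=-\mu(x_H-x_G)-\lambda(x_H-z)$. ∎

The last lemma is a second-moment change of measure. Let $\mathcal H_t$ be generated by the instance, the seed and $Y_1,\dots,Y_t$.

**Lemma A.3.** Let $P$ and $Q$ agree on $\mathcal H_0$. Suppose that, given $\mathcal H_{t-1}$, the observation $Y_t$ is $N(a_t,I)$ under $P$ and $N(b_t,I)$ under $Q$. Let $\tau-1$ be a bounded stopping time with $\sum_{t<\tau}\|a_t-b_t\|^2\le1$. Then $P[E]^2\le e\,Q[E]$ for every $E\in\mathcal H_{\tau-1}$.

*Proof.* Let $Z_t$ be the density of $P$ with respect to $Q$ on $\mathcal H_t$. By the Gaussian moment generating function, $Z_t^2\exp(-\sum_{u\le t}\|a_u-b_u\|^2)$ is a $Q$-martingale with mean $1$. Optional stopping gives $\mathbb E_QZ_{\tau-1}^2\le e$. Apply the Cauchy–Schwarz inequality to $P[E]=\mathbb E_Q[Z_{\tau-1}\mathbf 1_E]$. ∎
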